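# A Contraction Principle for Time Series, and the LASSO at the Independent-Data Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp results on $\ell_1$-penalized estimation with independent data rest on symmetrization and the Ledoux–Talagrand contraction principle. We prove a replacement for this pair of tools for stationary causal functions of i.i.d. innovations. The empirical process of all Lipschitz transformations of an arbitrary function class is bounded by a weighted sum of ordinary i.i.d. Rademacher complexities and moments of the finite-memory approximation errors of the class. The bound involves no mixing condition, no block length and no logarithm of the sample size. For linear indices we determine the worst-case size of the process, up to absolute constants, for every sample size, dimension and memory profile $(\eta_m)$. The independent-data rate holds exactly when $\sum_m\eta_m/\sqrt m<\infty$. For a system of $J$ regressions with $K$ covariates and sparsity $s$, it follows that the restricted eigenvalue condition holds once $n\gtrsim s\log K$. Moreover, penalized estimators with convex Lipschitz losses, including quantile regression, attain the rate $\sqrt{s\log(JK)/n}$ once $n\gtrsim s\log(JK)$. The covariates may be nonlinear and heavy tailed, with polynomially decaying memory.

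*JEL classification*: C13, C22, C32, C55

*Keywords*: contraction principle, empirical process, functional dependence, LASSO, quantile regression, restricted eigenvalue, martingale decomposition

## 1 Introduction

Networks in economics and finance are often estimated by running one sparse regression for each of many time series. Chernozhukov, Härdle, Huang and Wang (2021), henceforth CHHW, develop estimation and inference for such systems under the functional dependence measure of Wu (2005). They point out that symmetrization does not directly apply to dependent data. They work instead with tail inequalities on finite nets, and their growth conditions are stronger than those known for independent observations.

A first question is whether the missing tool can be restored. For i.i.d. data, symmetrization and contraction (Ledoux and Talagrand, 1991) reduce the empirical process of $\phi(v^\top X_t)$, for Lipschitz $\phi$, to that of the linear index $v^\top X_t$. This is the central step in van de Geer (2008) and Belloni and Chernozhukov (2011). The usual substitute for time series is blocking. If the last $m$ innovations determine $X_t$ up to an error $m^{-a}$, blocking gives a bound of order $\sqrt{m/n}+m^{-a}$. This misses $n^{-1/2}$ by a power of $n$, however large $a$ is.

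A second question is how many observations a sparse time series regression needs. With independent data the answer is of order $s\log K$. For general nonlinear time series, the standard arguments need a higher power of $s$.

We make three contributions. First, we prove a contraction principle for arbitrary function classes. It is uniform over all Lipschitz maps, and a second version allows random maps such as regression losses. Secondly, we find the exact price of dependence for linear indices. If the last $m$ innovations determine each coordinate of $X_t\in\mathbb R^K$ up to a sub-Gaussian error of size $\eta_m$, then

$$
\mathsf E\sup_{\phi\ \text{1-Lipschitz}}\ \sup_{|v|_1\le1}\Big|\frac1n\sum_{t=1}^n\phi(v^\top X_t)-\mathsf E\phi(v^\top X_0)\Big|\le C\sqrt{\frac{\log 2K}{n}}\ \sum_{m=0}^{n-1}\frac{\eta_m}{\sqrt{m+1}} .\tag{1.1}
$$

The right side is attained, up to a constant, for every $n$, $K$ and nonincreasing $(\eta_m)$. Thirdly, we obtain the restricted eigenvalue (RE) condition and oracle inequalities for nonsmooth losses at the sample sizes of the independent case.

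Maximal inequalities for dependent data are mostly stated in terms of entropy; see Phandoidaen and Richter (2022) for functional dependence and Deb and Mukherjee (2024) for mixing. Amorino, Brownlees and Ghosh (2025) combine generic chaining with coupling, at an effective sample size that is polynomially smaller than $n$ under polynomial mixing. Ziemann et al. (2024) remove this deflation from the leading term for the square loss. Rakhlin, Sridharan and Tewari (2015) prove a contraction inequality for martingales. It costs a factor $\log^{3/2}n$ and controls deviations from conditional means rather than from the stationary mean. The left side of (1.1) is an expected max-sliced Wasserstein distance. Boedihardjo (2024) obtains its dimension-free rate for i.i.d. data, and Dedecker and Merlevède (2017) treat dependent data on the line. We know of no earlier bound like (1.1) for general time series.

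For the RE condition, the sample size $s\log K$ is known for Gaussian processes (Basu and Michailidis, 2015) and sub-Gaussian autoregressions (Zheng and Raskutti, 2019). The general results of Wong, Li and Tewari (2020), CHHW, and Adamek, Smeekes and Wilms (2023) require $n$ to grow faster than linearly in $s$. Penalized quantile and Huber regression under mixing are studied by Pouzo (2015) and Halder and Michailidis (2022).

The new step in our proof is to freeze the recent innovations. We write the conditional expectations given the distant past as averages over a single copy of the recent innovations, shared by all dates. For a fixed value of this copy, the large part of the index does not vary with $t$ and only translates $\phi$. What remains is small and can be chained. The other ingredients are known. They are dyadic finite-memory approximation as in Zhang and Wu (2017), martingale decomposition as in McLeish (1975), the decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021), and weighted nets of Lipschitz functions as in Boedihardjo (2024).

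We use the following notation. For a vector, $|v|_r$ is the $\ell_r$-norm and $|v|_0$ is the number of nonzero entries. For a random variable, $\|Z\|_q=(\mathsf E|Z|^q)^{1/q}$ and $\|Z\|_{\rm sg}=\sup_{u\ge2}u^{-1/2}\|Z\|_u$. The set of 1-Lipschitz maps $\mathbb R\to\mathbb R$ is $\mathrm{Lip}$. An exponent $q>2$ is fixed throughout, and constants $C$ depend only on $q$ unless stated otherwise.

Section 2 presents the model and examples. Section 3 defines the estimators and the joint penalty level. Section 4 states the main theorems. All proofs are in the supplementary material.

## 2 The System Model

Let $\xi_t$, $t\in\mathbb Z$, be i.i.d. random elements and let $\mathcal F_t=(\ldots,\xi_{t-1},\xi_t)$. A measurable function $h$ of $\mathcal F_0$ generates the stationary process $h_t=h(\mathcal F_t)$. We write

$$
\mathsf E_nh=\frac1n\sum_{t=1}^nh_t,\qquad G_n(h)=\sqrt n\,(\mathsf E_nh-\mathsf Eh),\qquad \Pi_mh=\mathsf E(h\mid\xi_{1-m},\ldots,\xi_0),
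$$

with $\Pi_0h=\mathsf Eh$. Thus $h-\Pi_mh$ is the part of $h$ that the last $m$ innovations do not explain.

We observe responses $Y_{j,t}$, $j=1,\ldots,J$, and covariates $X_t\in\mathbb R^K$, all generated in this way. The time index is dropped when $t=0$. Let $\rho(y,z)$ be a loss that is convex and 1-Lipschitz in $z$, with right derivative $\rho'(y,z)$. The system of regression equations is

$$
\mathsf E\{\rho'(Y_{j},X^\top\beta_j^0)X\}=0,\qquad|\beta_j^0|_0\le s,\qquad j=1,\ldots,J,\tag{2.1}
$$

where $s\ge1$. Only contemporaneous exogeneity is imposed.

**Example 1** (Many Quantile Regressions). Let $Y_{j,t}=X_t^\top\beta_j^0+\varepsilon_{j,t}$ with $\mathrm P(\varepsilon_{j,t}\le0\mid X_t)=p$. Then (2.1) holds for the check loss, for which $\rho'(y,z)=\mathbf 1(y\le z)-p$.

**Example 2** (Large Vector Autoregressions). Let $Y_t=AY_{t-1}+\xi_t$ and $X_t=Y_{t-1}$, where the rows of $A^i$ have $\ell_1$-norms that decay geometrically in $i$, uniformly over rows. The innovations are centered. They may be heavy tailed and arbitrarily dependent across coordinates.

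**Example 3** (Nonlinear Processes with Slowly Decaying Memory). Let each covariate be a 1-Lipschitz function of one coordinate of $\sum_{i\ge0}A_i\xi_{t-i}$. The innovations are centered, and the rows of $A_i$ have $\ell_1$-norm at most $c(i+1)^{-1-\varsigma}$ for some $\varsigma>0$. Such processes need not be strongly mixing (Andrews, 1984).

## 3 Penalized Estimation with a Joint Penalty Level

We consider the estimators

$$
\hat\beta_j\in\arg\min_{\beta\in\mathbb R^K}\ \frac1n\sum_{t=1}^n\rho(Y_{j,t},X_t^\top\beta)+\lambda|\beta|_1 .\tag{3.1}
$$

The scores and the loss increments are

$$
\psi_j(y)=\rho'(Y_{j},X^\top\beta_j^0+y),\qquad\phi_j(x)=\int_0^x\psi_j(y)\,dy=\rho(Y_j,X^\top\beta_j^0+x)-\rho(Y_j,X^\top\beta_j^0).\tag{3.2}
$$

As in CHHW, one penalty level serves all equations. Its ideal value $\lambda^0(1-\alpha)$ is the $(1-\alpha)$ quantile of $2\max_j|\mathsf E_n\{\psi_j(0)X\}|_\infty$.

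The analysis of (3.1) requires control of $G_n\{\phi_j(v^\top X)\}$ over an $\ell_1$-ball. The analysis of least squares requires a lower bound on the prediction norm $|v|_{pr}=\{\mathsf E_n(v^\top X)^2\}^{1/2}$. The contraction principle supplies both.

## 4 Main Theorems

### 4.1 Contraction Principle for Dependent Data

For a class $\mathcal G$ of functions of $\mathcal F_0$, the i.i.d. Rademacher complexity is

$$
\mathcal R_N(\mathcal G)=N^{-1/2}\,\mathsf E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^Ne_i\,g(\mathcal F^{(i)})\Big| .
$$

Here the $\mathcal F^{(i)}$ are independent copies of $\mathcal F_0$ and the $e_i$ are independent random signs.

**Definition 4.1.** Let $L=\lceil\log_2n\rceil$ and $m_{-1}=0$. For $0\le l\le L$ put $m_l=2^l$ and $N_l=2^{L-l}$. For a countable class $\mathcal H$ of functions of $\mathcal F_0$ with finite $q$th moments, define

$$
R_l=\mathcal R_{N_l}\big(\{h-\Pi_{m_{l-1}}h:h\in\mathcal H\}\big),\qquad\sigma_l=\sup_{h\in\mathcal H}\|h-\Pi_{m_{l-1}}h\|_q .
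$$

**Theorem 4.1** (Contraction Principle). *For every such class and every $n$,*

$$
\mathsf E\sup_{\phi\in\mathrm{Lip}}\ \sup_{h\in\mathcal H}|G_n\{\phi(h)\}|\le C\sum_{l=0}^L2^{l/2}(R_l+\sigma_l).
$$

**Comment 4.1.** For independent data only the term $l=0$ remains. For linear $\phi$ the bound follows by splitting $h$ into $m_l$-dependent pieces. That argument does not extend to nonlinear $\phi$. The differences $\phi(h)-\phi(\Pi_mh)$ are small, but they depend on all of $h$, so the i.i.d. contraction principle does not show that their complexity is small. Theorem 4.1 says that the bound for the linear process nevertheless holds for all Lipschitz maps at once.

In regression, the contraction depends on the response. Let $\psi_j(y)=\psi_j(\mathcal F_0,y)$, $j\le J$, be any jointly measurable functions with $|\psi_j|\le1$, and let $\phi_j(x)=\int_0^x\psi_j(y)\,dy$. Define the aggregated dependence of the scores by

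$$
\vartheta_m=\sup_{y\in\mathbb R}\Big\|\max_{j\le J}|\psi_j(y)-\Pi_m\psi_j(y)|\Big\|_2,\qquad\Theta_n=\sum_{l=0}^L2^{l/2}\vartheta_{m_{l-1}} .
$$

**Theorem 4.2** (Random Contractions, Jointly over Equations). *With $u_l=l+2+\log_2J$,*

$$
\mathsf E\max_{j\le J}\sup_{h\in\mathcal H}|G_n\{\phi_j(h)\}|\le C(1+\Theta_n)\Big\{\sqrt{u_0}\sup_{h\in\mathcal H}|\mathsf Eh|+\sum_{l=0}^L2^{l/2}\big(R_l+\sqrt{u_l}\,\sigma_l\big)\Big\}.
$$

The right side is homogeneous in $\mathcal H$, so the bound can be localized to shrinking neighborhoods. The scores need not be continuous.

### 4.2 The Exact Price of Dependence

Let $\eta_0\ge\eta_1\ge\cdots\ge0$, and set

$$
\Lambda_n=\sum_{m=0}^{n-1}\frac{\eta_m}{\sqrt{m+1}},\qquad W_n=\sup_{\phi\in\mathrm{Lip}}\ \sup_{|v|_1\le1}|G_n\{\phi(v^\top X)\}| .
$$

**Theorem 4.3** (Sharp Rate for Linear Indices).

*(i) Let $\mathcal X$ be the set of processes $X_t=g(\mathcal F_t)\in\mathbb R^K$, with any innovation law, such that $\max_k\|X_k-\Pi_mX_k\|_{\rm sg}\le\eta_m$ for all $m\ge0$. There are absolute constants $c,C>0$ such that, for all $n$, $K$ and $(\eta_m)$,*

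$$
c\,\Lambda_n\sqrt{\log2K}\le\sup_{\mathcal X}\mathsf EW_n\le C\,\Lambda_n\sqrt{\log2K}.
$$

*The lower bound is attained by a martingale difference sequence with $\phi(x)=|x|$.*

*(ii) If $X_t$ takes values in a separable Hilbert space and $\big\||X-\Pi_mX|\big\|_q\le\eta_m$ for all $m\ge0$, then*

$$
\mathsf E\sup_{\phi\in\mathrm{Lip}}\ \sup_{|v|\le1}|G_n\{\phi(\langle v,X\rangle)\}|\le C\Lambda_n .
$$

**Comment 4.2.** The independent-data rate holds over $\mathcal X$ if and only if $\sum_m\eta_m/\sqrt{m+1}<\infty$. For fixed $K$, the linear process of a martingale difference sequence stays bounded in $L^1$ even when $\Lambda_n\to\infty$. Hence the right side of Theorem 4.1 cannot be replaced by $C\{\mathsf E\sup_h|G_n(h)|+\sigma_0\}$. Part (ii) extends the dimension-free bound of Boedihardjo (2024) to time series.

### 4.3 The RE Condition at the Independent-Data Sample Size

We restrict the temporal dependence of the covariates one coordinate at a time.

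**(A1)** There are $c_0,\varsigma>0$ such that $|\mathsf EX|_\infty\le c_0$ and one of the following holds.

- i) (light tails) $\max_k\|X_k-\Pi_mX_k\|_{\rm sg}\le c_0(m+1)^{-1/2-\varsigma}$ for all $m\ge0$.
- ii) (heavy tails) $\max_k\|X_k-\Pi_mX_k\|_q\le c_0(m+1)^{-1/2-\varsigma}$ for all $m\ge0$, and $K\le n^\upsilon$ for some $\upsilon<\min(q/2-1,\,q\varsigma)$.

In the rest of Section 4, $C$ may also depend on $c_0$, $\varsigma$ and $\upsilon$.

**Comment 4.3.** Let $\delta_{q,k,t}$ be the functional dependence measure of the $k$th covariate. It is the $L^q$ distance between $X_{k,t}$ and its version with $\xi_0$ resampled. The martingale differences $\Pi_{t+1}X_k-\Pi_tX_k$ have $L^q$ norm at most $\delta_{q,k,t}$. By the inequality of Rio (2009),

$$
\|X_k-\Pi_mX_k\|_q^2\le(q-1)\sum_{t\ge m}\delta_{q,k,t}^2 .
$$

The decay in (A1) ii) therefore follows from $\delta_{q,k,t}\lesssim(t+1)^{-1-\varsigma}$, for any $\varsigma>0$. This covers Examples 2 and 3 when the coordinates of $\xi_t$ have bounded $q$th moments. The decay also follows from a bounded dependence adjusted norm $\|X_{k,\cdot}\|_{q,1/2+\varsigma}$ in the sense of CHHW. A bound on that norm with index at most $1/2$ does not by itself imply (A1), and we do not settle that case.

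**Corollary 4.1** (RE Condition). *Under (A1), for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
|v|_{pr}\ge\mathsf E|v^\top X|-\frac C\alpha\sqrt{\frac{\log2K}n}\,|v|_1\qquad\text{for all }v\in\mathbb R^K.\tag{4.1}
$$

*Suppose also that $\mathsf E|v^\top X|\ge\kappa|v|_2$ for all $v$ and some $\kappa>0$, and that $n\ge4C^2(1+\bar c)^2(\alpha\kappa)^{-2}s\log2K$. On the same event, $|v|_{pr}\ge\kappa|v|_2/2$ whenever $|v_{T^c}|_1\le\bar c|v_T|_1$ for some set $T$ with $|T|\le s$.*

**Comment 4.4.** Inequality (4.1) has the form proved by Raskutti, Wainwright and Yu (2010) for i.i.d. Gaussian designs. It verifies the RE assumption of CHHW for all equations simultaneously. The condition on $\mathsf E|v^\top X|$ concerns only the marginal law. In Example 2 it is inherited from $\xi_t$ by Jensen's inequality.

### 4.4 Oracle Inequalities for Nonsmooth Losses

Let $\psi_j$ and $\phi_j$ be given by (3.2).

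**(A2)** The scores satisfy $\Theta_n\le c_0$.

**(A3)** There are $\kappa,r_0>0$ such that $\mathsf E\phi_j(v^\top X)\ge\kappa|v|_2^2$ for all $j$ and all $|v|_2\le r_0$.

**Theorem 4.4** (Oracle Inequalities under the Joint Penalty). *Assume (2.1) and (A1)–(A3). Let $\alpha\in(0,1/2)$, and put $\lambda_n=C\sqrt{\log(2JK)/n}$ with $C$ sufficiently large. Then $\lambda^0(1-\alpha)\le2\lambda_n/\alpha$. If $\lambda>0$ satisfies $\lambda\ge\lambda^0(1-\alpha)$ and*

$$
r:=\frac{2\sqrt s}{\kappa}\Big(\lambda+\frac{2\lambda_n}\alpha\Big)\le r_0,
$$

*then, with probability at least $1-2\alpha$,*

$$
\max_{j\le J}|\hat\beta_j-\beta_j^0|_2\le r,\qquad\max_{j\le J}|\hat\beta_j-\beta_j^0|_1\le4\sqrt s\,r .
$$

For fixed $\alpha$, $\kappa$ and $r_0$, and $\lambda\le2\lambda_n/\alpha$, this gives the rate $\sqrt{s\log(2JK)/n}$ as soon as $n\gtrsim s\log(2JK)$.

**Comment 4.5.** Consider Example 1. Suppose the conditional density of $\varepsilon_j$ given $X$ is at least $f_0$ on $[-b,b]$, and $\mathrm P(|v^\top X|\ge\kappa_0|v|_2)\ge p_0$ for all $v$. Then $\mathsf E\phi_j(v^\top X)\ge(f_0/2)\,\mathsf E\min(|v^\top X|,b)^2$. So (A3) holds with $\kappa=f_0p_0\kappa_0^2/2$ and $r_0=b/\kappa_0$.

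If the errors are functions of $\xi_t$, as in Example 2, then $\vartheta_m=0$ for $m\ge1$ and (A2) holds for every $J$. Serially dependent errors are also allowed. For one equation whose error has a bounded density, comparing $\mathbf 1(\varepsilon\le y)$ with $\mathbf 1(\Pi_m\varepsilon\le y)$ gives $\vartheta_m\lesssim\|\varepsilon-\Pi_m\varepsilon\|_q^{q/(2q+2)}$.

The factors $1/\alpha$ come from Markov's inequality, and we do not claim that they are optimal.

---

# Supplementary Material

## A Detailed Proofs

### A.1 Some Useful Lemmas

The first two lemmas are published results. A sequence of nested partitions $\mathcal P_0,\mathcal P_1,\ldots$ is *admissible* if $|\mathcal P_0|=1$ and $|\mathcal P_i|\le2^{2^i}$. For a set $\mathcal G$ with a metric $d$, let

$$
\gamma_a(\mathcal G,d)=\inf\sup_{g\in\mathcal G}\sum_{i\ge0}2^{i/a}\operatorname{diam}_dP_i(g).
$$

The infimum runs over admissible sequences, and $P_i(g)$ is the cell of $\mathcal P_i$ containing $g$.

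**Lemma A.1** (Talagrand, 2021, Theorem 6.8.3; see also Bednorz and Martynek, 2022). *Let $\mathcal D$ be a countable class of centered square integrable functions of a random element $Z$. Let $Z_1,\ldots,Z_N$ be i.i.d. copies of $Z$, and put $S=\mathsf E\sup_{d\in\mathcal D}|\sum_{i\le N}d(Z_i)|$. Then $\mathcal D\subset\mathcal D'+\mathcal D''$, where, for an absolute constant $C$,*

$$
\sqrt N\gamma_2(\mathcal D',L^2)+\gamma_1(\mathcal D',L^\infty)+\mathsf E\sup_{d\in\mathcal D''}\sum_{i\le N}|d(Z_i)|\le CS .
$$

**Lemma A.2** (Pinelis, 1994). *Let $M=\sum_id_i$ be a finite sum of martingale differences and let $u\ge2$.*

*(i) If the $d_i$ are real and $V$ is the sum of their conditional variances, then $\|M\|_u\le C\{\sqrt u\,\|V^{1/2}\|_u+u\|\max_i|d_i|\|_u\}$ for an absolute constant $C$.*

*(ii) If $d_i\in\mathbb R^J$, then $\mathsf E|M|_u^2\le(u-1)\sum_i\mathsf E|d_i|_u^2$.*

For $u,N\ge1$ define the norm

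$$
[g]_{u,N}=\sqrt u\,\big\{\|g\|_2+\min(1,\sqrt{u/N})\,\|g\|_\infty\big\}.
$$

It increases with $u$, and $[g]_{au,N}\le a[g]_{u,N}$ for $a\ge1$. Put $\omega=1/(2q-2)<1/2$.

**Lemma A.3.** *Let $\{d_h:h\in\mathcal H\}$ be a finite class of centered functions of $Z$. Let $u\ge1$ and $\tau\ge\mathcal R_N(\{d_h\})+\sqrt u\max_h\|d_h\|_q$. There are functions $f_h$ of $Z$ and an admissible sequence of partitions of $\mathcal H$, eventually into singletons, with the following properties. If $\pi_ih$ is a fixed representative of the cell $P_i(h)$, then for all $h$,*

$$
\mathsf E\max_{h'}\sum_{i\le N}|d_{h'}-f_{h'}|(Z_i)\le C\sqrt N\tau,\tag{A.1}
$$

$$
\|f_h\|_q\le\frac{C\tau}{\sqrt u},\qquad\|f_h\|_\infty\le\frac\tau{\sqrt u}\Big(\frac Nu\Big)^\omega,\qquad[f_h]_{u,N}\le C\tau,\tag{A.2}
$$

$$
\sum_{i\ge0}[f_{\pi_{i+1}h}-f_{\pi_ih}]_{2^i,N}\le C\tau.\tag{A.3}
$$

**Proof of Lemma A.3.** If $\tau=0$, take $f_h=0$. Otherwise, symmetrization gives $S\le2\sqrt N\tau$. Write $d_h=d_h'+d_h''$ as in Lemma A.1. Put $\sigma=\tau/\sqrt u$ and $B=\sigma(N/u)^\omega$, so that $B^{q-1}=\sigma^{q-1}\sqrt{N/u}$. Let $c_B$ be the projection of $\mathbb R$ onto $[-B,B]$, and set $f_h=c_B(d_h')$.

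We have $|d_h-f_h|\le(|d_h|-B)_++|d_h''|$. By i.i.d. symmetrization and contraction,

$$
\mathsf E\max_h\sum_{i\le N}(|d_h(Z_i)|-B)_+\le N\sigma^qB^{1-q}+4\sqrt N\tau=5\sqrt N\tau .
$$

This proves (A.1). Since $\mathsf E|d_h''|\le C\tau/\sqrt N$,

$$
\|c_B(d_h)-f_h\|_q^q\le(2B)^{q-1}\mathsf E|d_h''|\le C\sigma^q .
$$

This gives the first bound in (A.2). The second holds by construction. The third follows from the first two and $\min(1,\sqrt x)\le x^\omega$.

Finally, take nearly optimal admissible sequences for $\gamma_2$ and $\gamma_1$, and pull them back to $\mathcal H$. For $i\ge1$, let $\mathcal P_i$ be their common refinement at level $i-1$, or the partition into singletons if $2^{2^i}\ge|\mathcal H|$. The map $c_B$ increases neither distance, so (A.3) follows. ∎

As $\mathcal H$ is finite, we may set all $f_h$ to zero on a common null set so that the $L^\infty$ bounds hold everywhere. The next lemma is a version of Lemma 2.4 in Boedihardjo (2024).

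**Lemma A.4.** *For $\tau>0$ there are sets $\Phi_i\subset\mathrm{Lip}$ with $\Phi_0=\{0\}$ and $\log_2|\Phi_i|\le C2^i$ that have the following property. For every $\varphi\in\mathrm{Lip}$ with $\varphi(0)=0$ there are $\varphi_i\in\Phi_i$ such that*

$$
|\varphi(x)-\varphi_i(x)|\le3\cdot2^{-i}\tau(1+|x|/\tau)^{q/2}\qquad\text{for all }x .
$$

**Proof of Lemma A.4.** By scaling, take $\tau=1$. Put $\epsilon=2^{-i}$ and $\theta=q/2-1$. Define $x_0=0$ and $x_{p+1}=x_p+\ell_p$ with $\ell_p=\epsilon(1+x_p)^{q/2}$. Stop at the first index $I$ with $\epsilon(1+x_I)^\theta\ge1$. For each integer $a\ge0$, at most $2^{1-a\theta}/\epsilon$ indices $p<I$ satisfy $2^a\le1+x_p<2^{a+1}$. Hence $I\le C/\epsilon$.

Reflect this grid about zero. Let $\Phi_i$ consist of the continuous functions that vanish at zero, have slope $\pm1$ on each cell, and are constant beyond $\pm x_I$. Then $|\Phi_i|=4^I$.

The lengths $\ell_p$ increase, so the slopes can be chosen successively to keep the error at $x_{p+1}$ at most $\ell_p$. The error on $[x_p,x_{p+1}]$ is then at most $3\ell_p$. The negative half-line is treated in the same way. For $|x|\ge x_I$ the error is at most $2|x|\le2\epsilon(1+|x|)^{q/2}$. ∎

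**Lemma A.5.** *For each $i\ge1$, consider at most $2^{A2^i}$ nonnegative random variables $U_{i,p}$ with $\|U_{i,p}\|_{2^i}\le c_{i,p}$. There is a random variable $Z^*$ with $\mathsf EZ^*\le C2^A$ such that almost surely $U_{i,p}\le Z^*c_{i,p}$ for all $i$ and $p$.*

**Proof of Lemma A.5.** Let $Z^*=\sup_{i,p}U_{i,p}/c_{i,p}$, with $0/0=0$. For $x\ge2^{A+1}$, Markov's inequality gives $\mathrm P(Z^*>x)\le\sum_{i\ge1}(2^A/x)^{2^i}\le2(2^A/x)^2$. Integrate over $x$. ∎

### A.2 Freezing the Recent Innovations

The construction in this subsection serves both Theorem 4.1 and Theorem 4.2. By monotone convergence we may assume that $\mathcal H$ is finite. For Theorem 4.1 put $u_l=1$, and for Theorem 4.2 take $u_l$ as stated there. Let

$$
\tau_l=R_l+\sqrt{u_l}\,\sigma_l,\qquad D=\sum_{l=0}^L2^{l/2}\tau_l .
$$

Here $k$ and $l$ denote time scales and $i$ denotes a chaining level. Conditional expectations are defined by integrating out innovations.

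*Step 1: approximation.* Let $d_h^l=\Pi_{m_l}h-\Pi_{m_{l-1}}h=\Pi_{m_l}(h-\Pi_{m_{l-1}}h)$. By Jensen's inequality, Lemma A.3 applies to $\{d^l_h\}$ with $Z=(\xi_{1-m_l},\ldots,\xi_0)$ and $(N,u,\tau)=(N_l,u_l,\tau_l)$. It yields functions $f_h^l$ of the last $m_l$ innovations and maps $\pi^l_i$. Define

$$
\tilde h=\mathsf Eh+\sum_{l=0}^Lf_h^l,\qquad\text{so that}\qquad h-\tilde h=\sum_{l=0}^L(d_h^l-f_h^l)+(h-\Pi_{m_L}h).
$$

Each residue class modulo $m_l$ contains at most $N_l$ dates $t\le n$, and these dates give i.i.d. copies of $(d_h^l-f_h^l)_{h\in\mathcal H}$. Since $N_L=1$, we also have $\mathsf E\max_h|h-\Pi_{m_L}h|\le2R_L$. By (A.1),

$$
\mathsf E\max_h\sum_{t=1}^n|h_t-\tilde h_t|\le C\sum_{l=0}^Lm_l\sqrt{N_l}\,\tau_l+2nR_L\le C\sqrt n\,D.\tag{A.4}
$$

All maps $\phi$ and $\phi_j$ are 1-Lipschitz. So replacing $h$ by $\tilde h$ changes the left side of either theorem by at most $CD$.

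*Step 2: freezing.* Fix $0\le k\le L$. Let $\zeta$ be a vector of $m_{k-1}$ innovations, independent of the sample, and let $\mathsf E_\zeta$ denote integration over it. For a bounded function $F$ of $\mathcal F_0$, put

$$
F_t^\zeta=F(\mathcal F_{t-m_{k-1}},\zeta),\qquad M_k^\zeta(F)=\sum_{t=1}^n\big\{F_t^\zeta-\mathsf E(F_t^\zeta\mid\mathcal F_{t-m_k})\big\},
$$

where $\zeta$ is held fixed in the conditional expectation. The same $\zeta$ replaces the last $m_{k-1}$ innovations at every date. Since $\mathsf E_\zeta F_t^\zeta=\mathsf E(F_t\mid\mathcal F_{t-m_{k-1}})$, telescoping gives

$$
\sqrt n\,G_n(F)=\sum_{k=0}^L\mathsf E_\zeta M_k^\zeta(F)+\sum_{t=1}^n\big\{\mathsf E(F_t\mid\mathcal F_{t-m_L})-\mathsf EF\big\}.\tag{A.5}
$$

At scale $k$ we split

$$
\tilde h=a_h+w_h,\qquad a_h=\mathsf Eh+\sum_{l<k}f_h^l,\qquad w_h=\sum_{l\ge k}f_h^l .
$$

After freezing, $a_h$ becomes a number $a_h(\zeta)$ that does not depend on $t$.

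**Lemma A.6.** *For $k\le l\le L$, let $g_l\ge0$ be a bounded function of the last $m_l$ innovations. Let $u\ge2$. Let $\Psi$ be a family of at most $2^{Au}$ functions of $\mathcal F_0$, each satisfying $|F|\le\sum_{l\ge k}g_l$. Then, for each fixed $\zeta$,*

$$
\Big\|\max_{F\in\Psi}|M_k^\zeta(F)|\Big\|_u\le C2^A\sqrt{nm_k}\sum_{l\ge k}[g_l^\zeta]_{u,N_l}.\tag{A.6}
$$

*Consequently,*

$$
\Big\|\mathsf E_\zeta\max_{F\in\Psi}|M_k^\zeta(F)|\Big\|_u\le C2^A\sqrt{nm_k}\sum_{l\ge k}[g_l]_{u,N_l}.\tag{A.7}
$$

**Proof of Lemma A.6.** The maximum costs a factor $|\Psi|^{1/u}\le2^A$, so it suffices to treat one $F$. Let $M$ be the part of $M_k^\zeta(F)$ that comes from one residue class modulo $m_k$. It is a sum of at most $N_k$ martingale differences, each bounded by $2\sum_l\|g_l^\zeta\|_\infty$. By Minkowski's inequality, the sum $V$ of their conditional variances satisfies

$$
V^{1/2}\le\sum_{l\ge k}V_l^{1/2},\qquad V_l=\sum_t\mathsf E\{(g_{l,t}^\zeta)^2\mid\mathcal F_{t-m_k}\},
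$$

where $t$ runs over the class.

Split $V_l$ into $m_l/m_k=N_k/N_l$ residue classes modulo $m_l$. Each gives a sum of at most $N_l$ i.i.d. variables with values in $[0,\|g_l^\zeta\|_\infty^2]$ and mean $\|g_l^\zeta\|_2^2$. Bernstein's inequality, or the trivial bound when $u>N_l$, yields

$$
\|V_l\|_u\le C\frac{N_k}{N_l}\big\{N_l\|g_l^\zeta\|_2^2+\min(u,N_l)\|g_l^\zeta\|_\infty^2\big\}.
$$

Hence $\sqrt u\,\|V^{1/2}\|_u\le C\sqrt{N_k}\sum_l[g_l^\zeta]_{u,N_l}$. Because $N_l\le N_k$, we also have

$$
\min(u,N_k)\le\sqrt{N_ku}\,\min(1,\sqrt{u/N_l}).
$$

If $u\le N_k$, apply Lemma A.2(i). If $u>N_k$, use $|M|\le2N_k\sum_l\|g_l^\zeta\|_\infty$. In both cases $\|M\|_u\le C\sqrt{N_k}\sum_l[g_l^\zeta]_{u,N_l}$.

There are $m_k$ classes and $m_k\sqrt{N_k}\le\sqrt{2nm_k}$, which proves (A.6). Minkowski's inequality and $\mathsf E_\zeta\|g_l^\zeta\|_2\le\|g_l\|_2$ give (A.7). ∎

*Step 3: one chain for all scales $l\ge k$.* Let $b_l=\lceil(l-k+1)/4\rceil$. Define the label of $h$ at level $i$ as

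$$
p_i(h)=\big(\pi^l_{(i-b_l)_+}h\big)_{k\le l\le L}.
$$

Since $\sum_l2^{-b_l}\le4$, there are at most $2^{4\cdot2^i}$ labels at level $i$. The partitions are nested, so $p_i(h)$ determines $p_{i-1}(h)$.

Let $f^{l,i}=f^l_{h'}$, where $h'$ is the $l$th entry of $p_i(h)$, and put $w_i=\sum_{l\ge k}f^{l,i}$. These functions depend on $h$ only through $p_i(h)$, and $w_i=w_h$ for large $i$. By (A.3),

$$
\sum_{i\ge1}[f^{l,i}-f^{l,i-1}]_{2^i,N_l}\le C2^{b_l}\tau_l\le C2^{(l-k)/4}\tau_l.\tag{A.8}
$$

The factor $2^{(l-k)/4}$ is harmless, because

$$
\sum_{k=0}^L\sqrt{m_k}\sum_{l\ge k}2^{(l-k)/4}\tau_l=\sum_{l=0}^L2^{l/2}\tau_l\sum_{k\le l}2^{-(l-k)/4}\le CD.\tag{A.9}
$$

### A.3 Proofs of Section 4.1

**Proof of Theorem 4.1.** Apply (A.5) to $F=\phi(\tilde h)$. The last sum vanishes, since $\tilde h_t$ is independent of $\mathcal F_{t-m_L}$. By (A.4) and (A.9), it suffices to show for each $k$ that

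$$
\mathsf E\sup_{\phi,h}\mathsf E_\zeta|M_k^\zeta\{\phi(\tilde h)\}|\le C\sqrt{nm_k}\sum_{l\ge k}2^{(l-k)/4}\tau_l.\tag{A.10}
$$

Scales with $\tau_l=0$ have $f^l_h=0$ and are omitted. If no scale $l\ge k$ remains, the left side is zero. Otherwise take the sets $\Phi_i$ of Lemma A.4 with $\tau=\sum_{l\ge k}\tau_l$.

Fix $\phi$, $h$ and $\zeta$, and let $\varphi(x)=\phi(a_h(\zeta)+x)-\phi(a_h(\zeta))$. The operator $M_k^\zeta$ annihilates constants, so

$$
M_k^\zeta\{\phi(\tilde h)\}=M_k^\zeta\{\varphi(w_h)\}=\sum_{i\ge1}M_k^\zeta\{\varphi_i(w_i)-\varphi_{i-1}(w_{i-1})\}.\tag{A.11}
$$

Here we used that $\varphi_0=0$ and that $\varphi_i(w_i)\to\varphi(w_h)$ uniformly, as $w_h$ is bounded. By Lemma A.4 and the convexity of $x\mapsto x^{q/2}$,

$$
|\varphi_i(w_i)-\varphi_{i-1}(w_{i-1})|\le|w_i-w_{i-1}|+9\cdot2^{-i}\tau(1+|w_{i-1}|/\tau)^{q/2}\le\sum_{l\ge k}g_{l,i},
$$

where

$$
g_{l,i}=|f^{l,i}-f^{l,i-1}|+9\cdot2^{-i}\tau_l\big(1+|f^{l,i-1}|/\tau_l\big)^{q/2}.
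$$

The functions $g_{l,i}$ depend only on the label $p_i(h)$, and not on $\phi$ or $\zeta$.

For a label $p$ at level $i$, let $\Psi_{i,p}$ consist of those functions $\chi(w_i)-\chi'(w_{i-1})$, with $\chi\in\Phi_i$ and $\chi'\in\Phi_{i-1}$, whose absolute value is at most $\sum_lg_{l,i}$. Then $\log_2|\Psi_{i,p}|\le C2^i$. Set

$$
U_{i,p}=\mathsf E_\zeta\max_{F\in\Psi_{i,p}}|M_k^\zeta(F)| .
$$

Apply (A.7) with $u=2^i$, and then Lemma A.5. Together with (A.11), this gives a random variable $Z^*$ with $\mathsf EZ^*\le C$ such that, for all $\phi$ and $h$,

$$
\mathsf E_\zeta|M_k^\zeta\{\phi(\tilde h)\}|\le\sum_{i\ge1}U_{i,p_i(h)}\le Z^*\sqrt{nm_k}\sum_{l\ge k}\sum_{i\ge1}[g_{l,i}]_{2^i,N_l}.
$$

It remains to bound the inner sum. The first part of $g_{l,i}$ is covered by (A.8). Let $\nu=q\omega/2$, and note that $\nu<1/2$ because $q>2$. By (A.2) with $u=1$, the second part of $g_{l,i}$ has $L^2$ norm at most $C2^{-i}\tau_l$ and supremum at most $C2^{-i}\tau_lN_l^\nu$. Since $\min(1,\sqrt x)\le x^\nu$, its $[\cdot]_{2^i,N_l}$ norm is at most $C2^{-i(1/2-\nu)}\tau_l$. These bounds sum over $i$ to at most $C\tau_l$, which proves (A.10). ∎

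**Proof of Theorem 4.2.** Put $\bar\sigma=\max_h|\mathsf Eh|+\sum_l\tau_l/\sqrt{u_l}$, which we may assume is positive. Both $D$ and $\sqrt{u_0}\,\bar\sigma$ are at most the expression in braces in the theorem. By (A.4), it therefore suffices to prove

$$
\mathsf E\max_{j,h}|G_n\{\phi_j(\tilde h)\}|\le C\big(D+\bar\sigma+\sqrt{u_0}\,\bar\sigma\,\Theta_n\big).\tag{A.12}
$$

By (A.2), $\|a_h\|_q\le C\bar\sigma$ at every scale. Markov's inequality and $q>2$ give

$$
\int_{\mathbb R}\max_h\mathrm P(|a_h|\ge|y|)^{1/2}\,dy\le C\bar\sigma,\tag{A.13}
$$

and the same bound holds with $\tilde h$ in place of $a_h$.

Apply (A.5) to $F=\phi_j(\tilde h)$. For real $a$ write $\phi_{j,a}(x)=\phi_j(a+x)-\phi_j(a)$. At scale $k$, with $a=a_h(\zeta)$,

$$
M_k^\zeta\{\phi_j(\tilde h)\}=\int_0^aM_k^\zeta\{\psi_j(y)\}\,dy+M_k^\zeta\{\phi_{j,a}(w_h)\}.\tag{A.14}
$$

*Step 1: the first term of (A.14).* By the Cauchy–Schwarz inequality, the $\mathsf E_\zeta$-average of its absolute value is at most

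$$
\int_{\mathbb R}\max_h\mathrm P(|a_h|\ge|y|)^{1/2}\Big[\mathsf E_\zeta\max_jM_k^\zeta\{\psi_j(y)\}^2\Big]^{1/2}dy,
$$

uniformly in $j$ and $h$. Subtracting $\Pi_{m_{k-1}}\psi_j(y)$ from $\psi_j(y)$ does not change $M_k^\zeta$, because this function is constant after freezing. Apply Lemma A.2(ii) with $u=u_0$ to each residue class modulo $m_k$, noting that $|x|_\infty\le|x|_{u_0}\le2|x|_\infty$ on $\mathbb R^J$. We obtain

$$
\mathsf E\,\mathsf E_\zeta\max_jM_k^\zeta\{\psi_j(y)\}^2\le Cm_k^2N_ku_0\vartheta_{m_{k-1}}^2 .
$$

By (A.13), these terms contribute at most $C\sqrt{nu_0}\,\bar\sigma\Theta_n$ to (A.5) after summing over $k$.

*Step 2: the second term of (A.14).* Let $i_0$ be the least integer with $2^{i_0}\ge u_k$. Put $c=\min(1,q/2-1)$ and $Q_i=\lceil2^{(k+i)/c}\rceil$. For $i\ge i_0$ consider the grid

$$
\mathcal A_i=\{\bar\sigma z/Q_i:z\in\mathbb Z,\ |z|\le Q_i^2\}.
$$

It satisfies $\log_2(J|\mathcal A_i|^2)\le C2^i$. Let $a_i$ be the point of $\mathcal A_i$ nearest to $a=a_h(\zeta)$. Then $a_i\to a$, and

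$$
\{\mathsf E_\zeta(a-a_i)^2\}^{1/2}\le\bar\sigma/Q_i+\|a_h\mathbf 1(|a_h|>\bar\sigma Q_i)\|_2\le C\bar\sigma Q_i^{-c}\le C\bar\sigma2^{-k-i}.\tag{A.15}
$$

Since $|\phi_{j,a}(x)-\phi_{j,a'}(x)|\le2|a-a'|$, we have the uniformly convergent expansion

$$
\phi_{j,a}(w_h)=\phi_{j,a_{i_0}}(w_{i_0})+\sum_{i>i_0}\{\phi_{j,a_i}(w_i)-\phi_{j,a_i}(w_{i-1})\}+\sum_{i>i_0}\{\phi_{j,a_i}(w_{i-1})-\phi_{j,a_{i-1}}(w_{i-1})\}.
$$

The initial term is dominated by $\sum_{l\ge k}|f^{l,i_0}|$. As $2^{i_0}\le2u_l$ for $l\ge k$, (A.2) gives $[f^{l,i_0}]_{2^{i_0},N_l}\le C\tau_l$. The $i$th term of the first series is dominated by $\sum_{l\ge k}|f^{l,i}-f^{l,i-1}|$. For a given label at level $i\ge i_0$, each of these terms ranges over at most $J|\mathcal A_i|$ functions.

As in the previous proof, apply (A.7) with $u=2^i$ to these families, then Lemma A.5 and (A.8). The initial term and the first series contribute at most

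$$
C\sqrt{nm_k}\sum_{l\ge k}2^{(l-k)/4}\tau_l
$$

to $\mathsf E\max_{j,h}\mathsf E_\zeta|M_k^\zeta\{\phi_{j,a}(w_h)\}|$. By (A.9), the sum over $k$ is at most $C\sqrt nD$.

The $i$th term of the second series equals $2|a_i-a_{i-1}|$ times a function bounded by one. As $j$, the label and the two grid points vary, these functions form a family $\Psi_i$ with $\log_2|\Psi_i|\le C2^i$. By (A.6) with $u=2^i$, $g_k=1$ and $g_l=0$ for $l>k$,

$$
\mathsf E\,\mathsf E_\zeta\max_{F\in\Psi_i}M_k^\zeta(F)^2\le Cnm_k2^i .
$$

By the Cauchy–Schwarz inequality in $\zeta$ and (A.15), the second series contributes at most

$$
C\sum_{i>i_0}\bar\sigma2^{-k-i}\sqrt{nm_k2^i}\le C\sqrt n\,\bar\sigma2^{-k/2}.
$$

The sum over $k$ is at most $C\sqrt n\,\bar\sigma$.

*Step 3: the last sum in (A.5).* The function $\tilde h$ depends only on the last $m_L$ innovations, so

$$
F-\Pi_{m_L}F=\int_0^{\tilde h}\{\psi_j(y)-\Pi_{m_L}\psi_j(y)\}\,dy .
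$$

Both $\Pi_{m_L}F$ and $\tilde h$ are independent of $\mathcal F_{-m_L}$. The conditional Cauchy–Schwarz inequality therefore gives

$$
|\mathsf E(F\mid\mathcal F_{-m_L})-\mathsf EF|\le\int_{\mathbb R}\mathrm P(|\tilde h|\ge|y|)^{1/2}\Big[\mathsf E\big\{\max_j|\psi_j(y)-\Pi_{m_L}\psi_j(y)|^2\,\big|\,\mathcal F_{-m_L}\big\}\Big]^{1/2}dy .
$$

By (A.13), the maximum over $j$ and $h$ has expectation at most $C\bar\sigma\vartheta_{m_L}\le2C\bar\sigma\vartheta_{m_{L-1}}$. There are $n\le\sqrt n\,2^{L/2}$ such terms, so they contribute at most $C\sqrt n\,\bar\sigma\Theta_n$. Steps 1–3 prove (A.12). ∎

### A.4 Proofs of Sections 4.2–4.4

By continuity, suprema over $v$ may be restricted to a countable dense set.

**Proof of Theorem 4.3.** Since $(\eta_m)$ is nonincreasing and $m_{L-1}\le n-1$, grouping terms dyadically gives $\sum_l2^{l/2}\eta_{m_{l-1}}\le C\Lambda_n$.

For the upper bound in (i), take $\mathcal H=\{v^\top X:|v|_1\le1\}$ and $q=3$. Then $\sigma_l\le C\eta_{m_{l-1}}$, and the maximal inequality for sub-Gaussian variables gives $R_l\le C\eta_{m_{l-1}}\sqrt{\log2K}$. For (ii), $\sigma_l\le\eta_{m_{l-1}}$, and $R_l\le\eta_{m_{l-1}}$ by orthogonality. Theorem 4.1 proves both upper bounds.

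For the lower bound, put $\Delta_m=\eta_m-\eta_{m+1}$ for $m<n-1$ and $\Delta_{n-1}=\eta_{n-1}$. Define

$$
c_i=\sum_{m=i}^{n-1}\frac{\Delta_m}{\sqrt{m+1}},\qquad U_{k,t}=\sum_{i=0}^{n-1}c_iz_{k,t-i},\qquad X_{k,t}=\tfrac12e_t(U_{k,t})_+ .
$$

Here the $z_{k,t}$ are i.i.d. standard normal, the $e_t$ are independent signs, and $\xi_t=(e_t,z_{1,t},\ldots,z_{K,t})$. Then $X_t$ is a martingale difference sequence.

The vector $(c_i)$ is a combination, with weights $\Delta_m$, of unit vectors supported on $\{0,\ldots,m\}$. By the triangle inequality,

$$
\|U_k-\Pi_mU_k\|_{\rm sg}\le\Big(\sum_{i\ge m}c_i^2\Big)^{1/2}\le\sum_{i\ge m}\Delta_i\le\eta_m .
$$

For $m\ge1$ it follows that $\|X_k-\Pi_mX_k\|_{\rm sg}\le2\|X_k-\frac12e_0(\Pi_mU_k)_+\|_{\rm sg}\le\eta_m$. For $m=0$ the bound is immediate. So the process belongs to $\mathcal X$.

The variables $G_n(U_k)$ are i.i.d. centered normal. The sum $\sum_{t\le n}U_{k,t}$ is a combination of $2n-1$ innovations whose coefficients add up to $n\sum_ic_i$. Hence the standard deviation of $G_n(U_k)$ is at least $\sum_ic_i/\sqrt2$. Summation by parts gives

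$$
\sum_ic_i=\sum_{m<n}\Delta_m\sqrt{m+1}=\sum_{m<n}\eta_m(\sqrt{m+1}-\sqrt m)\ge\Lambda_n/2 .
$$

Finally, $U_k=(U_k)_+-(-U_k)_+$, and the processes $U$ and $-U$ have the same law. Therefore

$$
\mathsf EW_n\ge\mathsf E\max_k|G_n(|X_k|)|\ge\tfrac14\mathsf E\max_k|G_n(U_k)|\ge c\,\Lambda_n\sqrt{\log2K}.\qquad∎
$$

**Proof of Corollary 4.1.** We first show that under (A1) the class $\mathcal H=\{v^\top X:|v|_1\le1\}$ satisfies, for every $J\ge1$ and $u_l=l+2+\log_2J$,

$$
\sqrt{u_0}\sup_h|\mathsf Eh|+\sum_{l=0}^L2^{l/2}(R_l+\sqrt{u_l}\,\sigma_l)\le C\sqrt{\log2JK}.\tag{A.16}
$$

In both cases of (A1) we have $|\mathsf Eh|\le c_0$ and $2^{l/2}\sigma_l\le C2^{-l\varsigma}$. In case i), $2^{l/2}R_l\le C2^{-l\varsigma}\sqrt{\log2K}$, and (A.16) follows.

In case ii) we use Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). For i.i.d. centered vectors $Z_i\in\mathbb R^K$, it gives

$$
\mathsf E\Big|\sum_{i\le N}Z_i\Big|_\infty\le C\Big\{\sqrt{N\log2K}\max_k\|Z_{1k}\|_2+\log(2K)\big\|\max_{i,k}|Z_{ik}|\big\|_2\Big\}.
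$$

The last norm is at most $(NK)^{1/q}\max_k\|Z_{1k}\|_q$. Hence

$$
2^{l/2}R_l\le C2^{-l\varsigma}\big\{\sqrt{\log2K}+K^{1/q}N_l^{1/q-1/2}\log2K\big\}.
$$

The second terms sum to at most $C(L+1)K^{1/q}n^{-\min(\varsigma,\,1/2-1/q)}\log2K$. This is bounded because $K\le n^\upsilon$, so (A.16) holds.

Theorem 4.1 and (A.16) with $J=1$ give $\mathsf EW_n\le C\sqrt{\log2K}$. Taking $\phi(x)=|x|$ and using homogeneity,

$$
|v|_{pr}\ge\mathsf E_n|v^\top X|\ge\mathsf E|v^\top X|-n^{-1/2}W_n|v|_1\qquad\text{for all }v .
$$

Markov's inequality proves (4.1). The second claim follows because $|v|_1\le(1+\bar c)\sqrt s\,|v|_2$ on the cone. ∎

**Proof of Theorem 4.4.** By Theorem 4.2, (A.16) and (A2), for every $b>0$,

$$
\mathsf E\max_j\sup_{|v|_1\le b}|(\mathsf E_n-\mathsf E)\phi_j(v^\top X)|\le b\lambda_n.\tag{A.17}
$$

The same theorem applies to the linear maps $x\mapsto\psi_j(0)x$. With (2.1), it gives $\mathsf E\max_j|\mathsf E_n\{\psi_j(0)X\}|_\infty\le\lambda_n$. Hence $\lambda^0(1-\alpha)\le2\lambda_n/\alpha$.

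Take $b=4\sqrt s\,r$. With probability at least $1-2\alpha$, the maximum in (A.17) is at most $b\lambda_n/\alpha$ and $\lambda\ge2\max_j|\mathsf E_n\{\psi_j(0)X\}|_\infty$. We work on this event. Fix $j$, let $T$ be the support of $\beta_j^0$, and define the convex function

$$
Q(v)=\mathsf E_n\phi_j(v^\top X)+\lambda\big(|\beta_j^0+v|_1-|\beta_j^0|_1\big).
$$

Then $Q(0)=0$, and $\hat v=\hat\beta_j-\beta_j^0$ satisfies $Q(\hat v)\le0$. By convexity $\phi_j(x)\ge\psi_j(0)x$, so

$$
Q(v)\ge-\lambda|v|_1/2+\lambda(|v|_1-2|v_T|_1).
$$

Thus $Q(v)\le0$ implies $|v|_1\le4|v_T|_1\le4\sqrt s\,|v|_2$.

Suppose that $|\hat v|_2>r$, and put $v=r\hat v/|\hat v|_2$. By convexity $Q(v)\le0$, so $|v|_1\le b$. By (A3) and the definition of $r$,

$$
Q(v)\ge\kappa r^2-4\sqrt s\,r\lambda_n/\alpha-\lambda\sqrt s\,r=\lambda\sqrt s\,r>0,
$$

a contradiction. Hence $|\hat v|_2\le r$ and $|\hat v|_1\le4\sqrt s\,r$ for every $j$. ∎
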